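\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Reusing Data in Chance Constrained Optimization\\ under Wasserstein Ambiguity Sets:\\ Sample Complexity over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

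\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed when one data set must serve $T$ distributionally robust chance constrained programs (DRCCPs), each of which may depend on the earlier decisions, as in predictive control. Every decision must be feasible at risk level $\alpha$ throughout the $p$-Wasserstein ball of radius $\theta>0$ around the unknown distribution. It must also compete in cost with the optimum at a slightly smaller level. Let the uncertainty lie in the unit ball of $\Rb^m$, let $\theta\le\alpha^{1/p}/16$, and put $E=m\ln(\alpha^{1/p}/\theta)$. For constraints that are convex in $n$ decision variables, with a fixed Slater margin and fixed tolerances, we show that $(n+\ln T)\sqrt{E}/\alpha$ samples suffice, up to a power of the logarithm of this number. We prove a matching lower bound for all methods when $\alpha$ and the tolerances are small, $T\ge E^2$ and $n+\log_2T\le e^{E/4}$. Without a Slater point or a cost tolerance, the upper bound holds with $nE$ in place of $n$. Our method solves the usual DRCCP with learned weights in place of the empirical distribution; its running time is exponential in $m$. In contrast, a scenario program that reuses its data can need order $nT/\alpha$ samples. The usual $1$-Wasserstein DRCCP with $\theta<\alpha/4$ can fail at the fifth solve with exponentially many samples in $m$.
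\end{abstract}

\section{Introduction}

Many engineering decisions are subject to constraints that involve uncertain parameters. A \emph{chance constrained program} asks that such a constraint fail with probability at most $\alpha$. When the distribution is known only through $N$ samples, two methods are in common use. The \emph{scenario approach} \cite{CC05,CG08} imposes the constraint at every sample. A \emph{distributionally robust chance constrained program} (DRCCP) imposes the chance constraint for all distributions in a Wasserstein ball of radius $\theta$ around the empirical distribution \cite{HCL,Xie,CKW}. Hota, Cherukuri and Lygeros \cite{HCL} reformulated DRCCPs for general constraint functions and related their feasibility sets to those of scenario programs. They left open a finite sample comparison of the two methods, and the use of DRCCPs online and in model predictive control.

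These two questions meet in one difficulty. A predictive controller solves a new program at every step, often with the same recorded samples \cite{MSL,AFLD}. The program at step $t$ depends on the state, hence on earlier inputs, hence on the samples. Guarantees for a program fixed in advance \cite{CG08,CH,Cal} no longer apply. The same happens whenever a designer revises a model after seeing its solution.

Three remedies are standard. One can draw fresh scenarios at every step \cite{SFFM}, which takes order $nT/\alpha$ samples for $n$ variables and $T$ steps. One can make the ambiguity set contain the true distribution \cite{EK,FG}. This covers any horizon, but takes order $\theta^{-m}$ samples when the uncertainty has large dimension $m$. Finally, one can prove a bound that is uniform over a class of constraints \cite{LDTA,Gao}, provided that the class is known in advance and has small complexity.

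Data reuse is also the subject of adaptive data analysis \cite{DFHPRR,BNSSSU}. On a set of $e^L$ points, private multiplicative weights \cite{HR,HLM} estimates $T$ adaptively chosen probabilities to additive error $\eps$ from about $\sqrt L\ln T/\eps^3$ samples \cite{BNSSSU}. It extends to convex Lipschitz minimization \cite{Ull}. A chance constraint calls for $\eps<\alpha$, so this bound scales as $\alpha^{-3}$. Moreover, additive accuracy cannot in general be had at a better rate than about $\eps^{-2}$ \cite{LT}. Ghazi et al.\ \cite{PREM} obtain relative accuracy, which is what rare events need, but their method requires all queries in advance.

\noindent{\bf Summary of contributions:} We determine the sample complexity of a long adaptive sequence of convex DRCCPs. Every decision must be feasible at level $\alpha$ on the whole Wasserstein ball around the sampling distribution. Its cost must be within $\eta$ of the optimum of the exact, nonconvex DRCCP for that ball at level $(1-\gamma)\alpha$. For uncertainty in the unit ball of $\Rb^m$, a fixed Slater margin and fixed small tolerances, the answer is
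\begin{equation}\label{eq:rate}
N_0=\frac{(n+\ln T)\sqrt{m\ln(\alpha^{1/p}/\theta)}}{\alpha},
\end{equation}
up to a factor $O(\ln^4N_0)$, in the parameter range of Corollary~\ref{cor:main}. Thus the rate $n/\alpha$ of a single scenario program extends to exponentially many dependent programs at a price of about $\sqrt m$, and this price is unavoidable.

The upper bound (Theorem~\ref{thm:upper}) holds on any compact metric space and uses no Lipschitz constants. It has a version, not claimed to be sharp, that needs no Slater point and has $\eta=0$. The main new device is an online multiplicative weights scheme with relative accuracy. It sorts the points of a net into levels, so that no sample takes part in too many updates. The lower bound (Theorem~\ref{thm:lower}) adapts interactive fingerprinting codes \cite{Tar,HU,SU}. We also show that the scenario program, the empirical DRCCP and its conditional value-at-risk (CVaR) approximation all fall far short of \eqref{eq:rate}. These results concern samples only: our algorithm stores a net of the uncertainty set and is not efficient.

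\noindent{\bf Notation:} We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. The integral of $\varphi$ under a finite measure $\mu$ is $\mu[\varphi]$. As is customary in scenario theory, all selections and strategies are assumed measurable.

\section{Technical Preliminaries}

This section recalls the dual form of a Wasserstein chance constraint and proves two facts about data reuse.

\subsection{Wasserstein Chance Constraints}

Let $(\Xi,d)$ be a compact metric space, $\Pb$ a Borel probability measure on it, and $W_p$ the Wasserstein distance of order $p\in[1,\infty)$. A \emph{program} is a triple $(X,c,F)$ with $X\subset\Rb^n$, $c\in\Rb^n$ and $F:X\times\Xi\to\Rb$ continuous. The unsafe set and the worst-case violation probability of $x\in X$ are
\[
U(x)=\{\xi: F(x,\xi)>0\},\qquad V(x)=\sup\{\Qb(U(x)): W_p(\Qb,\Pb)\le\theta\}.
\]
By Fatou's lemma, $V$ is lower semicontinuous. For $\theta>0$ and bounded Borel $\Psi$, strong duality \cite[Theorem 1]{GK} states that
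\[
\sup_{W_p(\Qb,\Pb)\le\theta}\Qb[\Psi]=\inf_{\lambda\ge0}\Big\{\lambda\theta^p+\int\sup_{\xi'\in\Xi}\big(\Psi(\xi')-\lambda d^p(\xi,\xi')\big)\,\Pb(d\xi)\Big\}.
\]
Taking $\Psi=\one_{U(x)}$ and $z=\lambda\theta^p$ gives
\begin{equation}\label{eq:dual}
V(x)=\inf_{z>0}\{z+\Pb[\varphi_{x,z}]\},\qquad
\varphi_{x,z}(\xi)=\big(1-z\theta^{-p}\dist(\xi,U(x))^p\big)_+,
\end{equation}
where $\varphi_{x,z}=0$ if $U(x)$ is empty. For an empirical center this is the reformulation in \cite[Theorem III.1]{HCL}.

\subsection{Stable Use of Data}

A randomized map $A$ of a sample $S=(\xi_1,\dots,\xi_N)$ is \emph{$(\eps_0,\zeta)$-stable} if
\[
\Eb f(A(S))\le e^{\eps_0}\,\Eb f(A(S'))+\zeta
\]
whenever $f$ takes values in $[0,1]$ and $S,S'$ differ in one entry. This is differential privacy \cite{DMNS}. Our first lemma charges a sample only for the outcomes that involve it. The idea is due to \cite{GLMRT,KMS,CL}; we prove the form that we need.

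\begin{lemma}\longthmtitle{Pointwise charging}\label{lem:charge}
Consider a bounded number of successive draws, each with a law proportional to
\[
\exp\Big(\eps\,\sigma_\omega\sum_{i=1}^N\psi_\omega(\xi_i)\Big)\,\varsigma(d\omega).
\]
Here the finite measure $\varsigma$, the signs $\sigma_\omega$ and the functions $\psi_\omega$ with values in $[0,1]$ depend only on earlier outcomes and on randomness independent of $S$. Suppose that the functions drawn always have a sum of at most $K$ at every point. Let $0<\eps_0\le1$, $\ell=\ln(1/\zeta)\ge1$ and
\begin{equation}\label{eq:eps}
\eps=\frac{\eps_0}{12\sqrt{\ell(K+\ell)}}.
\end{equation}
Then the transcript of the draws, together with the independent randomness, is $(\eps_0,\zeta)$-stable.
\end{lemma}
\begin{proof}
Let $S'$ arise from $S$ by replacing $\xi$ with $\xi'$. Fix the past of one draw, and let $\Eb$ refer to its law under $S$. Put
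\[
\Delta(\omega)=\eps\sigma_\omega(\psi_\omega(\xi)-\psi_\omega(\xi')),\qquad \chi(\omega)=\max\{\psi_\omega(\xi),\psi_\omega(\xi')\}.
\]
Then $|\Delta|\le\eps\chi$, and the log-likelihood ratio of this draw is $\Delta+\ln\Eb e^{-\Delta}$.

Let $s=2\ell/\eps_0$, so that $s\ge1$ and $s\eps\le1/6$. The variable $a=s\Delta-4s^2\eps^2\chi$ satisfies $|a|\le\frac53s\eps\chi$, so $a^2\le3s^2\eps^2\chi$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
\[
\Eb e^a\le\exp(s\Eb\Delta-s^2\eps^2\Eb\chi),\qquad
(\Eb e^{-\Delta})^s\le\exp(-s\Eb\Delta+s\eps^2\Eb\chi).
\]
The product of these two bounds is at most one. Let $\Lambda$ be the cumulative log-likelihood ratio. Then $\exp(s\Lambda-4s^2\eps^2\sum\chi)$ is a supermartingale under $S$. As $\sum\chi\le2K$, the final ratio satisfies
\[
\Pr(\Lambda>\eps_0)\le\exp(8s^2\eps^2K-s\eps_0)\le e^{\ell-2\ell}=\zeta.
\]
Splitting $\Eb f$ according to this event proves the claim.
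\end{proof}

The second lemma transfers relative accuracy from the sample to the distribution. Its proof is the monitor argument of \cite{BNSSSU}; see also \cite{FS} for a multiplicative version.

\begin{lemma}\longthmtitle{Stability implies relative accuracy}\label{lem:transfer}
Let $\kappa,\alpha,\beta\in(0,1]$ and $\zeta=\kappa\alpha\beta/24$. Let $S\sim\mu^N$ have empirical distribution $\widehat\mu$. Suppose that a $(\kappa/4,\zeta)$-stable map of $S$ returns $M$ functions with values in $[0,1]$, and that $N\ge64\ln(7M/\beta)/(\kappa^2\alpha)$. Then, with probability at least $1-\beta/2$, each returned $\varphi$ satisfies
\begin{equation}\label{eq:transfer}
\mu[\varphi]-(1+\kappa)\widehat\mu[\varphi]\le\kappa\alpha,\qquad
\widehat\mu[\varphi]-(1+\kappa)\mu[\varphi]\le\kappa\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Run the map on $k=\lceil2/\beta\rceil\le3/\beta$ independent samples. List the $2kM$ left-hand sides of \eqref{eq:transfer} and one extra entry $0$. Select an entry $D$ with probability proportional to $\exp(\kappa ND/16)$, and call its value $D^*$. For fixed functions, changing one data point moves each entry by at most $2/N$, and each selection probability by a factor of at most $e^{\kappa/4}$. Hence the selected run, function and side form a $(\kappa/2,\zeta)$-stable map of all $kN$ points. Note that $e^{\kappa/2}\le1+\kappa$.

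Fix a run and a side. Let $\varphi^*$ be the selected function if that run and side are selected, and $0$ otherwise. Exchanging the $i$th point $\xi_i$ of the run with an independent copy gives
\[
\Eb\,\mu[\varphi^*]\le(1+\kappa)\Eb\,\varphi^*(\xi_i)+\zeta,\qquad
\Eb\,\varphi^*(\xi_i)\le(1+\kappa)\Eb\,\mu[\varphi^*]+\zeta.
\]
Averaging over $i$ and summing over runs and sides yields $\Eb D^*\le2k\zeta\le\kappa\alpha/4$.

Given the list, the selection has entropy at most $\ln(7M/\beta)$. The conditional mean of $D^*$ is therefore at least $\max D-16\ln(7M/\beta)/(\kappa N)\ge\max D-\kappa\alpha/4$. Thus $\Eb\max D\le\kappa\alpha/2$. If a single run violated \eqref{eq:transfer} with probability above $\beta/2$, we would have $\Eb\max D\ge(1-e^{-1})\kappa\alpha$, a contradiction.
\end{proof}

\section{Sequential DRCCPs and Finite Reformulation}

A \emph{solver} receives $N$ independent samples from an unknown $\Pb$. At each time $t\in[T]$, an \emph{environment} presents a program $(X_t,c_t,F_t)$. The solver, which may randomize, returns $x_t\in X_t$ or declares the program infeasible. The program may depend on $\Pb$, on all earlier answers, and on independent randomness. The environment has no other access to the samples.

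\begin{assumption}\longthmtitle{Convexity}\label{ass:convex}
In every program, $X$ is nonempty, compact and convex, and $x\mapsto F(x,\xi)$ is convex for each $\xi$.
\end{assumption}

Our sharp bounds also use a normalized form of the robust feasibility condition in \cite[Section V-B]{HCL}.

\begin{assumption}\longthmtitle{Slater point}\label{ass:slater}
There is a known $\delta\in(0,1]$ such that, in every program, $F\le1$, the cost $c^\intercal x$ varies by at most $1$ on $X$, and some $\bar x\in X$ has $F(\bar x,\xi)\le-\delta$ for all $\xi$.
\end{assumption}

\begin{definition}\longthmtitle{Reliable solver}
Fix $\alpha,\gamma\in(0,1)$, $\eta\in[0,1]$ and $\beta\in(0,1/4]$. Let
\[
J_t=\min\{c_t^\intercal x: x\in X_t,\ V_t(x)\le(1-\gamma)\alpha\},
\]
with $J_t=\infty$ if there is no such $x$. A decision $x_t$ is \emph{acceptable} if
\[
V_t(x_t)\le\alpha\qquad\text{and}\qquad c_t^\intercal x_t\le J_t+\eta.
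\]
A declaration of infeasibility is acceptable if $J_t=\infty$. A solver is \emph{reliable} for a class of programs if, for every $\Pb$ and every environment using that class, all $T$ answers are acceptable with probability at least $1-\beta$.
\end{definition}

A plant whose disturbances are independent of the recorded data is such an environment, whatever its dynamics and state dimension. Since $V_t$ is a supremum over a ball, acceptable decisions remain feasible when the operating distribution differs from $\Pb$ by up to $\theta$.

We now reduce the problem to a finite set. In this section and the next, $\theta>0$. Put
\[
r=\theta\alpha^{-1/p},\qquad\kappa=\gamma/20,\qquad Z=\{\kappa\alpha,2\kappa\alpha,\dots\}\cap(0,\alpha].
\]
Let $\NN\subset\Xi$ be a smallest set that is within distance $\kappa r/(2p)$ of every point of $\Xi$, and let
\[
L=\max\{1,\ln|\NN|\}.
\]
Round each point of $\Xi$ to a nearest point of $\NN$, and let $\Pb'$ be the image of $\Pb$.

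\begin{lemma}\longthmtitle{Finite reformulation}\label{lem:finite}
For every program and every $x\in X$:
\begin{enumerate}
\item[(i)] if $z+\Pb'[\varphi_{x,z}]\le(1-\kappa)\alpha$ for some $z>0$, then $V(x)\le\alpha$;
\item[(ii)] if $V(x)\le(1-\gamma)\alpha$, then $z+\Pb'[\varphi_{x,z}]\le(1-17\kappa)\alpha$ for some $z\in Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $z'=(1+\kappa)z\le\alpha$ and $d(\xi,\xi')\le\kappa r/(2p)$. We claim that
\begin{equation}\label{eq:shift}
z'+\varphi_{x,z'}(\xi)\le(1+\kappa)\big(z+\varphi_{x,z}(\xi')\big).
\end{equation}
We may assume $\varphi_{x,z'}(\xi)>0$. Let $a$ and $a'$ be the distances of $\xi$ and $\xi'$ to $U(x)$, multiplied by $(z')^{1/p}/\theta\le1/r$. Then $a<1$ and $a'\le a+\kappa/(2p)$. By convexity, $(a')^p-a^p\le(1+\kappa/(2p))^p-1\le\kappa$. Hence $1-a^p\le1+\kappa-(a')^p$, which gives \eqref{eq:shift}.

Part (i) follows by integrating \eqref{eq:shift} and using \eqref{eq:dual}. For (ii), choose $z>0$ with $z+\Pb[\varphi_{x,z}]\le(1-19\kappa)\alpha$. By \eqref{eq:shift}, $z'+\Pb'[\varphi_{x,z'}]\le(1-18\kappa)\alpha$. Rounding $z'$ up to a point of $Z$ adds at most $\kappa\alpha$ and does not increase $\varphi_{x,z'}$.
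\end{proof}

For $y^\circ=(x^\circ,z)\in X\times Z$, define its set of \emph{substitutes} as
\[
\mathcal S(y^\circ)=\{(x,z): x\in X,\ c^\intercal x\le c^\intercal x^\circ+\eta,\ \varphi_{x,z}\le\varphi_{x^\circ,z}+\kappa\alpha\text{ on }\NN\}.
\]
Convexity enters only through the next lemma.

\begin{lemma}\longthmtitle{Substitutes are not rare}\label{lem:prior}
Under Assumption~\ref{ass:convex}, each program has a probability measure $\pi$ on $X\times Z$, constructed without the data, such that $\pi(\mathcal S(y^\circ))\ge e^{-H}$ for all $y^\circ$, where
\[
H=n\Big(L+\ln\frac{2}{\kappa\alpha}\Big)+\ln\frac1\kappa.
\]
If Assumption~\ref{ass:slater} also holds and $\eta>0$, one may instead take $H=n\ln\frac{2}{\eta\delta}+\ln\frac1\kappa$.
\end{lemma}
\begin{proof}
Fix $z\in Z$. For $u\in\NN$ and $v\ge0$, the set $C(u,v)=\{x\in X:\varphi_{x,z}(u)\le v\}$ equals
\begin{equation}\label{eq:sublevel}
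\{x\in X: F(x,\xi)\le0\text{ whenever }d^p(u,\xi)<(1-v)\theta^p/z\}.
\end{equation}
It is therefore compact and convex. Restrict $v$ to the multiples of $\kappa\alpha$ in $[0,1+\kappa\alpha)$. Order $\Rb^n$ lexicographically by $(c^\intercal x,x_1,\dots,x_n)$. For every $z$ and every $n$-tuple of these sets with nonempty intersection, record $(x,z)$, where $x$ is the least point of the intersection. At most $(2e^L/(\kappa\alpha))^n/\kappa$ pairs are recorded. Let $\pi$ be uniform on them.

Given $(x^\circ,z)$, round each $\varphi_{x^\circ,z}(u)$ up to a multiple $v_u$ of $\kappa\alpha$. The set $\bigcap_uC(u,v_u)$ contains $x^\circ$, so its least point $x$ gives a substitute. The points that strictly precede $x$ form a convex set that misses this intersection. By Helly's theorem, it misses the intersection of at most $n$ of the sets $C(u,v_u)$. Hence $(x,z)$ was recorded.

Under Assumption~\ref{ass:slater}, let $\pi$ be uniform on $X\times Z$, with volume taken in the affine hull of $X$. For $x'\in X$, the point $x''=(1-\delta/2)\bar x+(\delta/2)x'$ has $F(x'',\cdot)\le0$. Hence $x=(1-\eta)x^\circ+\eta x''$ has $U(x)\subset U(x^\circ)$ and gives a substitute. These points fill a copy of $X$ scaled by $\eta\delta/2$, and $|Z|\le1/\kappa$.
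\end{proof}

\section{DRCCPs with a Learned Center}

Let $\nu(u)$ be the number of samples that are rounded to $u\in\NN$. The solver maintains weights $w$ on $\NN$ and solves
\begin{equation}\label{eq:surrogate}
\min_{(x,z)\in X\times Z}\ c^\intercal x\qquad\text{s.t.}\qquad z+\tfrac1N w[\varphi_{x,z}]\le(1-10\kappa)\alpha.
\end{equation}
With $w=\nu$, this would be a discretization of the usual DRCCP. Since the sets \eqref{eq:sublevel} are closed, the minimum is attained when \eqref{eq:surrogate} is feasible.

The data are used only in a randomized test of whether $w$ is accurate enough for the current program. If it is not, $w$ is corrected by a multiplicative update, as in \cite{HR,HLM}. For rare events, many updates may be needed. On average a sample takes part in few of them, but some samples may take part in all. We therefore move each heavily used point to a higher \emph{level}, where its weight is learned afresh. At most half of the samples on a level ever move up. A geometric decrease of this kind also appears in the offline method of \cite{PREM}, which obtains it by scanning a fixed list of queries.

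Take $H$ from Lemma~\ref{lem:prior} and set
\[
I=\lfloor\log_2N\rfloor+1,\qquad K_0=\frac{16(L+\ln N+1)}{\kappa^2},\qquad K=I(K_0+1),\qquad B=T+\lceil K_0N\rceil.
\]
Define $\eps$ by \eqref{eq:eps} with $\eps_0=\kappa/4$ and $\zeta=\kappa\alpha\beta/24$. Let $\tau=\eps^{-1}(H+\ln(26IB/\beta))$.

\medskip
\noindent{\bf Algorithm 1.} Each $u\in\NN$ starts at level $0$, with weight $w(u)=e^{-L}$ and charge $0$. This state is kept from one program to the next. For each program, take $\pi$ from Lemma~\ref{lem:prior} and repeat the following steps.
\begin{enumerate}
\item If \eqref{eq:surrogate} is feasible, let $\widehat y=(\widehat x,\widehat z)$ be an optimizer, and let $\bar\pi$ be $\pi$ plus a unit mass at $\widehat y$. Otherwise let $\bar\pi=\pi$.
\item For $y\in X\times Z$, $j\in\{0,\dots,I-1\}$ and $\sigma\in\{-1,1\}$, let $\psi$ equal $\varphi_y$ on the points at level $j$ and $0$ elsewhere. Put
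\[
g(y,j,\sigma)=\sigma(\nu[\psi]-w[\psi])-\kappa w[\psi].
\]
Give the outcome \textsc{pass} mass $1$ and the outcomes $(y,j,\sigma)$ mass $e^{\eps(g(y,j,\sigma)-\tau)}\bar\pi(dy)$. Normalize and draw an outcome.
\item On \textsc{pass}, return $\widehat x$, or declare infeasibility if \eqref{eq:surrogate} is infeasible. Go to the next program.
\item Otherwise, \emph{update}: multiply each $w(u)$ by $1+\sigma\kappa\psi(u)/2$ and add $\psi(u)$ to the charge of $u$. Every point whose charge is now at least $K_0$ moves up one level, and its weight and charge are reset to $e^{-L}$ and $0$.
\end{enumerate}
After $B$ draws in total, any remaining programs are declared infeasible.
\medskip

\begin{lemma}\longthmtitle{Few samples move up}\label{lem:levels}
Consider an initial part of a run in which every update has $g\ge1$. Then no sample reaches level $I$, and there are at most $K_0N$ updates.
\end{lemma}
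\begin{proof}
Let $\NN_j$ be the set of points that reach level $j$ in this part of the run, and let $M_j=\nu(\NN_j)$. Fix $j<I$. We claim that
\begin{equation}\label{eq:budget}
\sum_{\text{updates at level }j}\max\{\nu[\psi],1\}\le K_0M_j/2.
\end{equation}
Suppose first that $M_j=0$. An update with $\sigma=1$ would have $g\le0$, so there is none. The total weight at level $j$ thus stays at most $1$, and an update with $\sigma=-1$ would have $g<1$. So the sum is empty.

Now let $M_j\ge1$. Let $w_j(u)$ equal $e^{-L}$ before $u$ reaches level $j$, its weight while it is there, and its last weight before the reset once it has left. Define
\[
\Phi=\sum_{u\in\NN_j}\big(w_j(u)-\nu(u)\ln w_j(u)\big).
\]
Initially $\Phi\le1+M_jL$. Each term is always at least $-\nu(u)\ln N$. So the total decrease of $\Phi$ is at most $M_j(L+\ln N+1)=\kappa^2K_0M_j/16$.

Only updates at level $j$ change $\Phi$. For such an update, put $\Gamma=g+(1+\kappa)w[\psi]$. Since $|\nu[\psi]-w[\psi]|=g+\kappa w[\psi]$, we have $\Gamma\ge\max\{\nu[\psi],1\}$. Also $g+\kappa w[\psi]\ge\kappa\Gamma/(1+\kappa)$. Using $\psi^2\le\psi$ and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, the update decreases $\Phi$ by at least
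\[
\frac\kappa2\big(g+\kappa w[\psi]\big)-\frac{\kappa^2}4\nu[\psi]
\ge\kappa^2\Gamma\Big(\frac1{2+2\kappa}-\frac14\Big)\ge\frac{\kappa^2\Gamma}{8}.
\]
This proves \eqref{eq:budget}.

Each sample that reaches level $j+1$ has collected charge at least $K_0$ at level $j$. Hence $K_0M_{j+1}\le\sum\nu[\psi]\le K_0M_j/2$. It follows that $M_j\le2^{-j}N$, so $M_I=0$. Summing \eqref{eq:budget} over $j$ bounds the number of updates.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\longthmtitle{Logarithmic dependence on the horizon}\label{thm:upper}
There is an absolute constant $C$ such that Algorithm~1 is reliable whenever
\begin{equation}\label{eq:N}
N\ge C\,\frac{(h+\ln T)\sqrt L}{\alpha\gamma^3}\,\ln^4\frac N\beta,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:convex} holds, $\eta=0$ and $h=nL$;
\item[(ii)] Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, $\eta>0$ and $h=n\ln(2/(\eta\delta))$.
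\end{enumerate}
\end{theorem}
\begin{proof}
Let $b=\ln(N/\beta)\ge1$. For large $C$, \eqref{eq:N} implies $L\le N^2$ and $1/(\kappa\alpha)\le N$. Therefore $I=O(b)$, $\ln(1/\zeta)=O(b)$, $K=O(Lb^2/\kappa^2)$, $H=O(hb)$ and $\ln(26IB/\beta)=O(\ln T+b)$. These give $I\tau=O((h+\ln T)\sqrt L\,b^{7/2}/\kappa^2)$. So, for large $C$,
\begin{equation}\label{eq:conditions}
2I\tau+1\le\kappa\alpha N,\qquad N\ge64\ln(14T/\beta)/(\kappa^2\alpha).
\end{equation}

\emph{The weights are close to the sample.} At a given draw, call $y$ \emph{accurate} if $g(y,j,\sigma)<2\tau$ for all $j$ and $\sigma$. Call the draw \emph{bad} if it is an update with $g<1$, or if it is a \textsc{pass} while the inaccurate points have $\bar\pi$-mass at least $e^{-H}$. Given the past, the first event has probability at most $4Ie^{\eps(1-\tau)}\le12Ie^{-\eps\tau}$. The second has probability at most $e^{H-\eps\tau}$. The sum is at most $\beta/(2B)$. Thus, with probability at least $1-\beta/2$, no draw is bad.

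On this event, Lemma~\ref{lem:levels} shows that all $T$ programs end with a \textsc{pass}. It also shows that level $I$ contains no sample. That level has total weight at most $1$. Summing over levels and using \eqref{eq:conditions}, every accurate $y$ satisfies
\begin{equation}\label{eq:accurate}
\nu[\varphi_y]\le(1+\kappa)w[\varphi_y]+\kappa\alpha N,\qquad
(1-\kappa)w[\varphi_y]\le\nu[\varphi_y]+\kappa\alpha N.
\end{equation}
At a \textsc{pass}, $\widehat y$ is accurate because it has mass at least $1$. Every set $\mathcal S(y^\circ)$ contains an accurate point by Lemma~\ref{lem:prior}.

\emph{The sample is close to the distribution.} If $J_t<\infty$, let $x_t^\circ$ attain it, and let $y_t^\circ=(x_t^\circ,z_t^\circ)$ with $z_t^\circ$ from Lemma~\ref{lem:finite}(ii). Let $\widehat y_t$ be the optimizer behind the $t$th answer. Consider the $2T$ functions $\varphi_{y_t^\circ}$ and $\varphi_{\widehat y_t}$, replacing undefined ones by $0$. For fixed $\Pb$, they are determined by the draws and the randomness of the environment.

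The data enter a draw only through the factor $\exp(\eps\sigma\nu[\psi])$, with $\psi=0$ for \textsc{pass}. On every run, bad or not, a point collects charge at most $K_0+1$ on each of the levels $0,\dots,I-1$, and none on level $I$. So Lemma~\ref{lem:charge} applies. By Lemma~\ref{lem:transfer}, with probability at least $1-\beta/2$, all $2T$ functions satisfy \eqref{eq:transfer} with $\mu=\Pb'$ and $\widehat\mu=\nu/N$.

Assume that both events hold. Fix $t$, drop it from the notation, and let $w$ be the weights at its \textsc{pass}.

\emph{Feasibility.} If $\widehat x$ is returned, then \eqref{eq:surrogate} and \eqref{eq:accurate} give $\widehat z+\nu[\varphi_{\widehat y}]/N\le(1-8\kappa)\alpha$. By \eqref{eq:transfer}, $\widehat z+\Pb'[\varphi_{\widehat y}]\le(1-6\kappa)\alpha$. Lemma~\ref{lem:finite}(i) gives $V(\widehat x)\le\alpha$.

\emph{Cost.} If $J<\infty$, then Lemma~\ref{lem:finite}(ii) and \eqref{eq:transfer} give $z^\circ+\nu[\varphi_{y^\circ}]/N\le(1-15\kappa)\alpha$. An accurate substitute $y=(x,z^\circ)$ then has $z^\circ+\nu[\varphi_y]/N\le(1-14\kappa)\alpha$. By \eqref{eq:accurate},
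\[
z^\circ+\frac{w[\varphi_y]}N\le\frac{1-13\kappa}{1-\kappa}\,\alpha\le(1-10\kappa)\alpha.
\]
So $y$ is feasible for \eqref{eq:surrogate}. Hence a decision is returned, and $c^\intercal\widehat x\le c^\intercal x\le J+\eta$.
\end{proof}

\section{Lower Bounds for Several Classes of Solvers}

\subsection{Arbitrary Solvers}

The next proof runs many copies of Tardos's fingerprinting code \cite{Tar} in parallel, in the interactive and masked form of \cite{HU,SU}. Related products of lower bounds appear in \cite{BUV}, and \cite{LT} obtains the product $\sqrt L\ln T$ for the estimation of means. Here the solver reveals only a decision, and the whole construction must fit into probability mass $O(\alpha)$.

\begin{theorem}\longthmtitle{Lower bound for all solvers}\label{thm:lower}
Let $\theta\ge0$, $\alpha\le1/50$, $\eta\le1/50$ and $\gamma\le1/2$. Let $k$ and $R$ be positive integers. Suppose that $\Xi$ contains $k4^R$ points at mutual distances at least $\Delta>0$, where $\Delta\ge4\theta\alpha^{-1/p}$, and that
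\[
\text{(a)}\quad k\le n\ \text{ and }\ R\le T,\qquad\text{or}\qquad\text{(b)}\quad 2^kR\le T.
\]
Then every solver that is reliable under Assumptions~\ref{ass:convex} and~\ref{ass:slater} has $N\ge10^{-6}k\sqrt R/\alpha$.
\end{theorem}
\begin{proof}
\emph{The distribution.} Let $M=\lceil\sqrt R\rceil$, and form $k$ groups of $M$ labels each. Since $kM2^R+1\le k4^R$, we can choose among the separated points a point $\xi_0$ and distinct further points $\xi(i,v)$, one for each label $i$ and each $v\in\{0,1\}^R$. Give the labels independent uniform keys $v^i\in\{0,1\}^R$. Let $\Pb$ put mass $50\alpha/(kM)$ on each $\xi(i,v^i)$ and the rest on $\xi_0$. A reliable solver succeeds with probability at least $3/4$ on average over the keys.

Let $S$ be the set of labels that occur in the sample, so $\Eb|S|\le50\alpha N$. We may assume $50\alpha N\le kM/100$, since otherwise the claim holds.

\emph{The environment.} Each label has a score $Y_i$, initially $0$. It is \emph{active} while $|Y_i|<10\sqrt R$ and \emph{retired} afterwards. There are $R$ stages. At stage $s$, each group $g$ draws an independent bias $q_g$. This equals $0$ or $1$ with probability $29/60$ each. With the remaining probability $1/30$, it has density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. Each label $i$ in group $g$ draws an independent bit $b_i$ with mean $q_g$. Define its mask $e_i=b_i\oplus v^i_s$, and put
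\[
A_g=\{\xi(i,v): i\text{ active in group }g,\ v_s\oplus e_i=1\},\qquad f_g(\xi)=\big(1-2\dist(\xi,A_g)/\Delta\big)_+,
\]
with $f_g=0$ if $A_g$ is empty. On the support of $\Pb$, the function $f_g$ is the indicator of the active labels of group $g$ with $b_i=1$. The environment now obtains a vector $a\in\{0,1\}^k$ from the solver. Unused decision variables are fixed at zero.
\begin{itemize}
\item In case (a), it presents $X=[0,2]^k$, the cost $\sum_gx_g/(2k)$ and $F=\max_g(f_g(\xi)-x_g)$. It sets $a_g=\one\{x_g\ge1\}$.
\item In case (b), for every $a'\in\{0,1\}^k$ it presents $X=[0,2]$, the cost $x/2$ and $F=\max_g(1-a'_g)f_g(\xi)-x$. It lets $a$ be a vector with fewest ones among those answered with $x<1$.
\end{itemize}
If this leaves $a$ undefined, all its entries are set to $1$. The programs satisfy both assumptions with $\delta=1$. Finally, each active label $i$ in group $g$ adds $a_g\psi_i$ to its score, where
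\[
\psi_i=\frac{b_i-q_g}{\sqrt{q_g(1-q_g)}}\ \text{ if }0<q_g<1,\qquad\psi_i=0\ \text{ otherwise}.
\]

\emph{Unsampled labels.} Let $\FF_s$ be generated by the sample, the randomness of the solver, and the key bits, biases and bits of stages $1,\dots,s$. In particular, $\FF_0$ contains the whole keys of the labels in $S$. Given $\FF_{s-1}$, the stage-$s$ masks of the labels outside $S$ are independent fair bits. They are independent of all biases and bits $b_i$ of that stage. Given $\FF_{s-1}$ and these masks, $a$ is a function of the bits of the active labels in $S$.

For $i\notin S$, the score is therefore a martingale whose increments have variance at most $1$. By Chebyshev's inequality, such a label retires with probability at most $1/100$. So the final number $\varrho$ of retired labels satisfies
\begin{equation}\label{eq:retired}
\Eb\varrho\le\Eb|S|+kM/100\le kM/50.
\end{equation}

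\emph{Acceptable answers.} Fix a stage. Let $k_1$ and $k_*$ count the groups with $q_g=1$ and with $0<q_g<1$. Put
\[
D=\sum_ga_g\big(\one\{q_g=1\}-\one\{q_g=0\}\big).
\]
The set $\bigcup_{g:q_g=0}\{f_g>0\}$ is at distance at least $\Delta/2$ from the support of $\Pb$. Its probability under any distribution in the ball is at most $(2\theta/\Delta)^p\le\alpha/2\le(1-\gamma)\alpha$. Thus, in case (a), the vector $(\one\{q_g\ne0\})_g$ is feasible in the definition of $J_t$. In case (b), $x=0$ is feasible when $a'$ is this vector, so an acceptable answer to that program has $x\le2\eta<1$. In both cases, acceptable answers imply
\[
\textstyle\sum_ga_g\le k_1+k_*+2\eta k.
\]
Let $k'$ count the groups with $q_g=1$ and $a_g=0$. All active labels in these groups are unsafe for one of the returned decisions. Acceptability gives $(Mk'-\varrho)\,50\alpha/(kM)\le\alpha$, that is, $k'\le k/50+\varrho/M$. Therefore
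\[
D\ge2(k_1-k')-\textstyle\sum_ga_g\ge k_1-k_*-2\eta k-k/25-2\varrho/M.
\]
If some answer is unacceptable, this bound still holds after subtracting $k$, because $D\ge k_1-k$ always. As $\Eb(k_1-k_*)=0.45k$, \eqref{eq:retired} gives
\begin{equation}\label{eq:D}
\Eb D\ge(0.45-0.04-0.04-0.04-0.25)k=0.08k.
\end{equation}

\emph{Sampled labels.} Let $S_g$ be the set of active sampled labels in group $g$ at stage $s$, and let $\phi_g(q)=\Eb[a_g\mid\FF_{s-1},q_g=q]$. By the independence noted above, $\phi_g(q)$ is the mean of a fixed function of the Bernoulli($q$) bits $(b_i)_{i\in S_g}$. It is thus a polynomial, and differentiation gives
\[
\Eb\Big[a_g\sum_{i\in S_g}\psi_i\ \Big|\ \FF_{s-1},q_g=q\Big]=\sqrt{q(1-q)}\,\phi_g'(q).
\]
The mean of this over $q_g$ is $(\phi_g(1)-\phi_g(0))/(30\pi)$. Also $\Eb[D\mid\FF_{s-1}]=\frac{29}{60}\sum_g(\phi_g(1)-\phi_g(0))$. By \eqref{eq:D}, each stage increases $\Eb\sum_{i\in S}Y_i$ by $2\Eb D/(29\pi)\ge k/600$.

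On the other hand, a final score is at most $10\sqrt R$ plus the largest $|\psi_i|$ over the $R$ stages. The variables $\psi_i$ are independent of $S$ and have second moment at most $1$. So this largest value has mean at most $\sqrt R$ given $S$. Hence
\[
kR/600\le11\sqrt R\,\Eb|S|\le550\sqrt R\,\alpha N,
\]
which proves the claim.
\end{proof}

Combining the two theorems gives \eqref{eq:rate}.

\begin{corollary}\longthmtitle{Sample complexity over long horizons}\label{cor:main}
Let $\Xi$ be the unit ball of a norm on $\Rb^m$, $m\ge2$, with the induced metric. Fix $p$, $\beta$, $\delta$, $\gamma\le1/2$ and $\eta\in(0,1/50]$. Let $\alpha\le1/50$, $r=\theta\alpha^{-1/p}\in(0,1/16]$ and $E=m\ln(1/r)$. Let $N^*$ be the least sample size of a solver that is reliable under Assumptions~\ref{ass:convex} and~\ref{ass:slater}. With $N_0=(n+\ln T)\sqrt E/\alpha$,
\[
N^*=O(N_0\ln^4N_0).
\]
If moreover $T\ge E^2$ and $n+\log_2T\le e^{E/4}$, then $N^*=\Omega(N_0)$. Under Assumption~\ref{ass:convex} alone and with $\eta=0$, the upper bound holds with $nE$ in place of $n$.
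\end{corollary}
\begin{proof}
A volume comparison gives $L\le m\ln(1+4p/(\kappa r))=O(E)$, so the upper bounds follow from Theorem~\ref{thm:upper}. By volume again, $\Xi$ contains at least $(4r)^{-m}\ge e^{E/2}$ points at mutual distances at least $4r$. Let $R=\lfloor E/(4\ln4)\rfloor\ge1$, so that $4^R\le e^{E/4}$. Apply Theorem~\ref{thm:lower}(a) with $k=n$, and (b) with $k=\lfloor\log_2(T/R)\rfloor\ge\frac12\log_2T$.
\end{proof}

\begin{remark}\longthmtitle{Role of the radius}
{\rm If $\theta=0$ and $\Xi$ is infinite, Theorem~\ref{thm:lower}(a) applies with $R=T$. The sample size must then grow as a power of $T$, even when $\Xi$ is an interval. A positive radius is therefore necessary for logarithmic dependence on the horizon, although it may be very small.}
\end{remark}

\subsection{DRCCPs Centered at the Empirical Distribution}

Let $\widehat\Pb_N$ be the empirical distribution. The programs of \cite{HCL} require $\Qb(U(x))\le\alpha$, or the stronger CVaR condition $\inf_{t\in\Rb}\{\Qb[(F(x,\cdot)+t)_+]-t\alpha\}\le0$, for all $\Qb$ within distance $\theta$ of $\widehat\Pb_N$. We show that a few exact solutions of either program can reveal the sample.

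\begin{proposition}\longthmtitle{Failure of the empirical center}\label{prop:empirical}
Let $p=1$, let $\Xi$ be the Euclidean unit ball of $\Rb^m$, and let $0<\theta<\alpha/4$. Let $k\le2/\alpha$ be a positive integer with $3kN+1\le2^{m-k}$. There are a distribution and an environment, with $n=1$ and satisfying both assumptions, such that the following holds for the empirical DRCCP and for its CVaR approximation. With probability at least $1-ke^{-\alpha N/6}$, the $(k+1)$th solution has $\Pb(U(x_{k+1}))\ge k\alpha/3$.
\end{proposition}
\begin{proof}
Here $r=\theta/\alpha<1/4$. In the ball of radius $1/2$ in $\Rb^{m-k}$, choose $3kN+1$ points at mutual distances at least $1/4$. Set one aside and split the rest into $k$ groups of size $3N$. Append $k$ coordinates $\xi^{(1)},\dots,\xi^{(k)}$. They are all zero, except that the $j$th point of group $g$ has $\xi^{(g)}=r(N+1)^{-j}$. Spread mass $\alpha/2$ uniformly over each group, and put the rest on the remaining point. By Chernoff's bound, with the stated probability every group receives at most $\alpha N$ samples.

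All programs minimize $x/2$ over $[0,2]$. The $g$th has $F=\xi^{(g)}-x$. Let $s=\widehat\Pb_N[\xi^{(g)}]$ and $x^*=(\theta+s)/\alpha\in[r,2r]$. The empirical CVaR of $\xi^{(g)}$ is $s/\alpha$, and it increases by at most $\theta/\alpha$ over the ball. So $x^*$ is feasible for both methods.

For $x<x^*$, choose $x'$ with $\max\{x,r/2\}<x'<x^*$. Raising the coordinate $\xi^{(g)}$ of the top $\alpha$ fraction of the empirical mass to $x'$ stays in $\Xi$ and costs $\alpha x'-s<\theta$. The remaining budget raises some more mass, so $x$ is infeasible for both methods. Both therefore return $x^*$. The digits of $Ns/r$ in base $N+1$ then reveal which points of group $g$ were sampled.

Let $A$ be the set of unsampled points in the groups, so that $\Pb(A)\ge k\alpha/3$. The last program has $F=(1-4\dist(\xi,A))_+-x$. Its first term is $4$-Lipschitz and vanishes at the samples. So $x=4r<1$ is feasible for both methods. Their solutions are thus below $1$, and are unsafe on $A$.
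\end{proof}

Take $k=4$ and $\alpha\le1/2$. For every $N$ with $17/\alpha\le N\le2^{m-8}$, the fifth solution violates the chance constraint under $\Pb$ itself with probability at least $3/4$.

\subsection{Scenario Programs}

The scenario program minimizes $c^\intercal x$ subject to $F(x,\xi_i)\le0$ at all samples. It too can be made to reveal its data, at a rate of up to $n$ samples per solve.

\begin{proposition}\longthmtitle{Reused scenarios run out}\label{prop:scenario}
Let $\Xi$ be infinite, $\alpha\le1/4$ and $N\le nT/(32\alpha)$. There are a distribution and an environment, satisfying both assumptions, such that the $T$th scenario solution has $\Pb(U(x_T))>\alpha$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
Take $n$ groups of $2T$ points, each point having mass $2\alpha/(nT)$, and put the remaining mass on one more point. Give the $j$th point of each group the value $j/(2T)$. At each time, minimize $\sum_gx_g/(2n)$ over $[0,2]^n$ with $F=\max_g(f_g(\xi)-x_g)$. Here $f_g:\Xi\to[0,1]$ is continuous, equals the assigned value at each point of group $g$ not yet revealed, and vanishes on the rest of the support.

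The solution $x_g$ is the largest value of an unrevealed sampled point of group $g$, which is thereby revealed. If there is no such point, then $x_g=0$. So at time $T$, every group with fewer than $T$ samples has $x_g=0$, and more than $T$ of its points are unsafe. By Markov's inequality, with probability at least $3/4$ the groups contain at most $nT/2$ samples in total. Then at least $n/2$ groups have fewer than $T$ samples, and the unsafe mass exceeds $\alpha$.
\end{proof}

Under the hypotheses of the respective results, the methods compare as follows.
\[
\boxed{\begin{array}{ll}
\text{Empirical DRCCP or its CVaR approximation} & \text{can fail at }T=5\text{ for }17/\alpha\le N\le2^{m-8}\\
\text{Scenario program with reused samples} & \text{needs }N>nT/(32\alpha)\\
\text{DRCCP with a learned center} & \text{is reliable with }N=O(N_0\ln^4N_0)\\
\text{Any solver} & \text{needs }N=\Omega(N_0)
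\end{array}}
\]

\section{Conclusion}

We studied sequences of convex DRCCPs that share one data set and depend on earlier decisions. With a Slater point and fixed tolerances, we determined their sample complexity over long horizons up to logarithmic factors. It is linear in the number of decision variables and in $1/\alpha$, logarithmic in the horizon, and grows as the square root of the dimension of the uncertainty. This rate requires a positive Wasserstein radius. It is attained by a DRCCP with a learned center, while the empirical DRCCP and the scenario program do not attain it.

Several questions remain. We have not determined the optimal dependence on $\gamma$, nor whether the extra factor $L$ in Theorem~\ref{thm:upper}(i) is needed. The lower bounds use adversarially designed programs, and particular plants may need fewer samples. Finally, Algorithm~1 works on a net of exponential size. It would be useful to identify classes of plants and distributions for which the same rate can be reached in polynomial time.

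\end{document}
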